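# The Convex Hull Obstruction for Euclidean Preferences in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An election is $d$-Euclidean if its voters and candidates can be placed in $\mathbb R^d$ so that each voter ranks the candidates by distance. Dvořák, Pokorný, Knop and Slávik proved that the controversity graph of a $2$-Euclidean election is a disjoint union of paths or a single cycle, and asked for a version in higher dimensions. We extend their graph to a simplicial complex that also uses lotteries over candidates and the positions of the candidates. For every $d\ge2$, the complexes arising from $d$-Euclidean elections are exactly the subcomplexes of boundaries of simplicial $d$-polytopes. This condition is strictly stronger already in the plane. We then give a linear system over $\mathbb F_2$, of polynomial size for fixed $d$, that is solvable for every $d$-Euclidean election. For $d=2$ it detects every violation of the hull condition on any subset of voters, the $3$-$8$ pattern, and every obstruction on four candidates. It also refutes elections that these three tests miss. Finally, we prove the conjecture of the same authors that their reduction rule for tail blocks fails for every size larger than three.

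## 1 Introduction

Several restricted preference domains are described by what they exclude. Single-peaked elections [1] and single-crossing elections [3] are each characterized by two forbidden patterns. Euclidean elections behave differently. For every fixed $d\ge2$, Peters [16] showed that recognizing them is $\exists\mathbb R$-complete and that no finite list of forbidden subelections suffices. It is therefore natural to look for necessary conditions that are strong and can be checked efficiently.

Dvořák, Pokorný, Knop and Slávik [7] obtained such a condition from the convex hull of the voters. A set of voters is *controversial* if, for some candidates $a,b$, it is exactly the set of voters who prefer $a$ to $b$. The vertices of the *controversity graph* are the voters $v$ for which $\{v\}$ is controversial. Two vertices $u,v$ are adjacent if $\{u,v\}$ is controversial.

**Theorem 1.1** ([7, Section 3]). *The controversity graph of a $2$-Euclidean election has maximum degree at most $2$, and it is connected whenever it has a cycle.*

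The *pairwise hull test* checks this condition on the subelection formed by every subset of the voters. It refutes most PrefLib instances [7], but it has three limitations. It is confined to the plane, it sees only how pairs of candidates split the voters, and it ranges over exponentially many subsets. This paper addresses all three.

### 1.1 Related Work

Bogomolnaia and Laslier [2] gave two families of elections that are not $d$-Euclidean. One is the cyclic election with $d+2$ voters and candidates. The other has $d+1$ voters and $2^{d+1}$ candidates. Its planar case is the *$3$-$8$ pattern*, whose number of candidates is optimal by a result of Bulteau and Chen [4]. Kamiya, Takemura and Terao [10] described the rankings generated by $d+2$ candidates in $\mathbb R^d$. Escoffier, Spanjaard and Tydrichová [8] used the planar case to test all subelections on four candidates.

Lienkaemper [12] applied Radon's theorem and oriented matroids to the sign vectors of pairwise comparisons, in order to bound the monotone rank of a matrix. Frick, Hosseini and Vasileuski [9] bound sign-rank through the equivariant topology of a *sign complex*; see also Chornomaz, Moran and Waknine [5]. The complex in Section 4 is a sign complex in their sense, and our soundness argument is theirs. Expressing such an obstruction by linear equations is the classical method of van Kampen; see [14]. The duality between stochastic dominance and utility functions is familiar from McLennan's theorem on ordinal efficiency [15]. Our contribution lies in the sign vectors that we extract from an election and in determining what they detect.

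### 1.2 Our contribution

We enlarge the notion of controversy in two ways. Voters may disagree about two *lotteries*, which they compare by stochastic dominance. In addition, each candidate acts as an observer who is known only to prefer itself to all other candidates. This assigns a *controversity complex* to every set of voters and candidates.

For every $d\ge2$ we determine exactly which controversity complexes occur in $d$-Euclidean elections (Theorem 3.6). Controversial sets of every size correspond to faces of the convex hull, provided that their subsets are controversial too. This answers a question from the conclusion of [7]. In the plane the result strictly strengthens Theorem 1.1, and in $\mathbb R^3$ the graphs that occur are exactly the planar ones. Lotteries give an exponential gain: with pairs alone the criterion needs more than $2^{d/4}$ candidates to refute an election, while with lotteries $d+2$ can suffice.

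Next, we give a one-sided test that runs in polynomial time for fixed $d$ (Theorem 4.6). For $d\in\{2,3\}$ it covers the graph condition on all subsets at once. For every $d\ge 2$ it detects the pattern on $d+1$ voters and every obstruction on $d+2$ candidates. In the plane, the pairwise hull test cannot match it even when combined with an arbitrary finite list of forbidden subelections (Proposition 4.7).

As an application, we show that in dimension $d$ a tail block with a copy cannot always be removed, for any block size $s\ge d+2$ (Theorem 5.1). The case $d=2$ was conjectured in [7], where it was proved for $s=7$.

### 1.3 Paper Organization

Section 2 fixes notation and collects the topological facts we use. Section 3 treats the convex hull, Section 4 the linear system, and Section 5 the reduction rule. Section 6 lists open questions.

## 2 Preliminaries

Throughout, $d\ge2$. An *election* $(C,V)$ consists of a finite set $C$ of $m\ge2$ candidates and a finite nonempty set $V$ of voters. Each voter $v$ has a strict linear order $\succ_v$ on $C$. Two voters may have the same order. A *subelection* is obtained by deleting voters and candidates. A map $\gamma\colon C\cup V\to\mathbb R^d$ is a *$d$-Euclidean embedding* if
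$$a\succ_v b\ \Longrightarrow\ \|\gamma(v)-\gamma(a)\|<\|\gamma(v)-\gamma(b)\| .$$
The election is *$d$-Euclidean* if it has such an embedding. This property passes to subelections, and it always holds when $m\le d+1$ [2].

### 2.1 Nice embeddings

We call an embedding *nice* if any at most $d+1$ elements of $C\cup V$ have affinely independent images. The defining inequalities are strict, so a small generic perturbation makes any embedding nice. In particular, requiring injectivity, as in [7], gives the same class of elections.

### 2.2 Two families of elections

The *Bogomolnaia–Laslier pattern* in dimension $d$ has voters $v_1,\dots,v_{d+1}$ and a candidate $c_I$ for each $I\subseteq\{1,\dots,d+1\}$. For $I\ne\emptyset$, voter $v_i$ prefers $c_I$ to $c_\emptyset$ exactly when $i\in I$. The other comparisons are arbitrary.

Let $F_1,\dots,F_k$ be subsets of $V$. Their *block election* has candidates $a_1,b_1,\dots,a_k,b_k$. Every voter ranks the blocks $\{a_j,b_j\}$ in increasing order of $j$. The voters who prefer $a_j$ to $b_j$ are those in $F_j$. The following construction is known; see [7, 16].

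**Lemma 2.1.** *If $V$ can be placed in $\mathbb R^d$ so that each $F_j$ is strictly separated from $V\setminus F_j$ by a hyperplane, then the block election is $d$-Euclidean.*

*Proof.* For $j=1,\dots,k$ in turn, place $a_j$ and $b_j$ as mirror images in the $j$-th hyperplane, with $a_j$ on the side of $F_j$. Put them so far from the hyperplane that every voter is closer to all earlier candidates. ∎

### 2.3 Topology

A *$\mathbb Z_2$-complex* $X$ is a nonempty finite simplicial complex with a simplicial involution $x\mapsto -x$ that fixes no point. Let $w\in H^1(X/\mathbb Z_2;\mathbb F_2)$ be the class of the double cover $X\to X/\mathbb Z_2$. The *(Stiefel–Whitney) height* $h(X)$ is the largest $k$ with $w^k\neq0$. We use three standard facts [6, 11].

* **(H1)** If there is a continuous equivariant map $X\to Y$, then $h(X)\le h(Y)$.
* **(H2)** If $X$ is homeomorphic to the sphere $S^k$, then $h(X)=k$.
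* **(H3)** The suspension of $X$, with the involution exchanging the poles, has height $h(X)+1$.

The *deleted join* $K^\Delta$ of a simplicial complex $K$ has two vertices $+p,-p$ for each vertex $p$ of $K$. Its faces are the pairs $(S,T)$ of disjoint, possibly empty, faces of $K$, where $S$ carries the sign $+$ and $T$ the sign $-$. Exchanging signs makes it a $\mathbb Z_2$-complex. We need two further facts; see [13, Sections 5.5 and 5.6].

* **(H4)** Suppose that $K$ has $n$ vertices and is *self-dual*, meaning that exactly one of any two complementary vertex sets is a face. Then $K^\Delta$ is an $(n-2)$-sphere (Bier's theorem). Also, $K_{3,3}^\Delta$ is a $3$-sphere.
* **(H5)** If $K$ contains a subdivision of $L$, then $h(K^\Delta)\ge h(L^\Delta)$. This follows from (H1), since disjoint faces of $L$ become disjoint subcomplexes of $K$.

## 3 Convex Hull

We call the elements of $P=V\cup C$ *observers*. An *exchange* is a nonzero vector $y\in\mathbb R^C$ whose entries sum to zero. Up to scaling, it is the difference of two lotteries over $C$. We write $a-b$ for the exchange with entry $1$ at $a$, entry $-1$ at $b$, and zeros elsewhere.

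**Definition 3.1.** A voter with ranking $c_1\succ\dots\succ c_m$ *supports* $y$ if all prefix sums $Y_k=y_{c_1}+\dots+y_{c_k}$ are nonnegative. A candidate $c$ *supports* $y$ if $y_{c'}\le0$ for all $c'\ne c$. An observer *opposes* $y$ if it supports $-y$.

A pair $(A,B)$ of disjoint subsets of $P$ is *separated* if one of the sets is empty, or if some exchange is supported by all of $A$ and opposed by all of $B$.

No observer both supports and opposes an exchange. A voter supports $a-b$ exactly when it prefers $a$ to $b$. Candidate $a$ supports $a-b$, and candidate $b$ opposes it.

Let $U_v\subseteq\mathbb R^C$ be the open convex cone of vectors that strictly decrease along the ranking of $v$. Summation by parts gives
$$\langle y,u\rangle=\sum_{k=1}^{m-1}Y_k\,(u_{c_k}-u_{c_{k+1}}).\tag{1}$$
So if $v$ supports $y$, then $\langle y,u\rangle>0$ for all $u\in U_v$. If $v$ does not support $y$, then $\langle y,u\rangle<0$ for some $u\in U_v$.

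**Lemma 3.2.** *Let $\gamma$ be a $d$-Euclidean embedding and let $(A,B)$ be separated. Then some affine function on $\mathbb R^d$ is positive on $\gamma(A)$ and negative on $\gamma(B)$.*

*Proof.* If one set is empty, take a constant function. Otherwise let $y$ be an exchange that separates the pair, and put
$$f(x)=-\sum_{c\in C}y_c\|x-\gamma(c)\|^2 .$$
The entries of $y$ sum to zero, so $f$ is affine. By (1), it is positive at every voter who supports $y$. Suppose that a candidate $c$ supports $y$. Then
$$f(\gamma(c))=\sum_{c'\ne c}|y_{c'}|\,\|\gamma(c)-\gamma(c')\|^2>0,$$
because strict votes force the candidates to occupy distinct points. The same argument for $-y$ shows that $f$ is negative at every observer who opposes $y$. ∎

For voters, Definition 3.1 is the widest one for which this lemma holds in all dimensions.

**Proposition 3.3.** *If $A,B\subseteq V$ are disjoint and $(A,B)$ is not separated, then the convex hulls of $\gamma(A)$ and $\gamma(B)$ intersect in some $m$-Euclidean embedding $\gamma$.*

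*Proof.* Consider the open convex cone $U=\sum_{v\in A}U_v-\sum_{v\in B}U_v$. If $0\notin U$, then some $y\ne0$ satisfies $\langle y,u\rangle\ge0$ on $U$. The cone is invariant under adding constant vectors, so $y$ is an exchange. Letting all summands but one tend to zero and using (1), we see that $A$ supports $y$ and $B$ opposes it. This is a contradiction.

Hence there are $u_v\in U_v$ with $\sum_{v\in A}u_v=\sum_{v\in B}u_v$. Place the candidates at the standard basis vectors of $\mathbb R^C$. Then every point of $U_v$ is a valid position for $v$. Place each $v\in A$ at $|A|u_v$, each $v\in B$ at $|B|u_v$, and every other voter anywhere in its cone. The centroids of $\gamma(A)$ and $\gamma(B)$ coincide. ∎

**Definition 3.4.** Let $W\subseteq P$ be nonempty. The *controversity complex* $K(W)$ consists of all $S\subsetneq W$ such that $(T,W\setminus T)$ is separated for every $T\subseteq S$. Its graph ($1$-skeleton) is denoted by $G(W)$.

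If $W\subseteq V$ and $|W|\ge3$, then the controversity graph of $(C,W)$ is a subgraph of $G(W)$.

**Lemma 3.5.** *Let $\gamma$ be a nice $d$-Euclidean embedding and let $|W|\ge d+1$. For every nonempty $S\in K(W)$, the set $\gamma(S)$ is the vertex set of a proper face of the simplicial $d$-polytope $\operatorname{conv}\gamma(W)$.*

*Proof.* We first show that the affine hull of $\gamma(S)$ misses $\operatorname{conv}\gamma(W\setminus S)$. Otherwise
$$\sum_{p\in S}\alpha_p\gamma(p)=\sum_{p\in W\setminus S}\beta_p\gamma(p),\qquad \sum\alpha_p=\sum\beta_p=1,\quad\beta_p\ge0 .$$
Let $T=\{p\in S:\alpha_p>0\}$, which is nonempty. Lemma 3.2 gives an affine function that is positive on $\gamma(T)$ and negative on $\gamma(W\setminus T)$. Its value at the left-hand side is positive and its value at the right-hand side is negative, a contradiction.

So some affine function $g$ is negative on the affine hull of $\gamma(S)$ and positive on $\gamma(W\setminus S)$. Being bounded above on that affine hull, $g$ is constant on it. Thus $\gamma(S)$ is exactly the set of minimizers of $g$ in $\gamma(W)$, and it spans a proper face. Since $\gamma$ is nice, $|S|\le d$ and the points of $\gamma(S)$ are affinely independent. They are therefore the vertices of this face. ∎

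**Theorem 3.6.** *Let $d\ge2$ and let $K$ be a finite simplicial complex with at least one vertex. The following are equivalent.*

1. *$K$ is isomorphic to $K(W)$ for a set $W$ of observers in some $d$-Euclidean election.*
2. *$K$ is isomorphic to a subcomplex of the boundary of a simplicial $d$-polytope.*

*Proof.* $1\Rightarrow2$. If $|W|\le d$, then $K(W)$ fits into the boundary of a $d$-simplex. Otherwise apply Lemma 3.5.

$2\Rightarrow1$. Let $K$ lie in the boundary of the polytope $Q$. Let $V$ consist of the vertices of $K$ and two interior points $z,z'$ of $Q$. Take the block election of the nonempty faces $F_1,\dots,F_k$ of $K$. A supporting hyperplane that defines the face $F_j$, moved slightly inward, strictly separates $F_j$ from the other voters. By Lemma 2.1 the election is $d$-Euclidean. The exchanges $a_j-b_j$ show that $K\subseteq K(V)$.

For the reverse inclusion, let $\emptyset\ne T\subsetneq V$ and let $y$ separate $(T,V\setminus T)$. The sum of $y$ over the first $j$ blocks is a prefix sum for every voter, so it is both nonnegative and nonpositive. Hence $y=\sum_jt_j(a_j-b_j)$. Choose $j$ with $t_j\ne0$. The prefix sum in the middle of block $j$ equals $t_j$ for the voters in $F_j$ and $-t_j$ for the others. Therefore $T=F_j$ or $T=V\setminus F_j$.

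The set $\{z\}$ has neither form, so $z$ lies in no face of $K(V)$. Every set $V\setminus F_j$ contains $z$. It follows that every nonempty face of $K(V)$ is one of the $F_j$. ∎

**Corollary 3.7.** *A graph with at least one vertex occurs as $G(W)$ in a $d$-Euclidean election*

* *for $d=2$, if and only if it is a disjoint union of paths or a single cycle;*
* *for $d=3$, if and only if it is planar;*
* *for $d\ge4$, always.*

*Proof.* By Theorem 3.6, the graphs that occur are the subgraphs of graphs of simplicial $d$-polytopes. For $d=2$ these are the subgraphs of cycles. For $d=3$, use Steinitz's theorem and the fact that every planar graph is a subgraph of a triangulation with at least four vertices. For $d\ge4$, cyclic polytopes have complete graphs. See [17] for these facts. ∎

The case $d=2$ contains Theorem 1.1. The next two examples show what each of the new ingredients adds. Call $W$ *shattered* if $(T,W\setminus T)$ is separated for all $T\subseteq W$. If $d+2$ observers are shattered, their complex has a face with $d+1$ vertices, which Theorem 3.6 forbids.

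**Example 3.8.** In the Bogomolnaia–Laslier pattern, let $W=\{v_1,\dots,v_{d+1},c_\emptyset\}$. For $I\ne\emptyset$, the exchange $c_I-c_\emptyset$ is supported by $\{v_i:i\in I\}$ and opposed by the rest of $W$. So $W$ is shattered. Thus the $3$-$8$ pattern is itself a convex hull obstruction, with a candidate as its fourth point.

**Example 3.9.** In the cyclic election, voters and candidates are indexed by $\mathbb Z_n$, and voter $i$ ranks $i\succ i+1\succ\dots\succ i-1$. For $\emptyset\ne T\subsetneq V$, put $y_j=\mathbf 1_T(j)-\mathbf 1_T(j+1)$. The prefix sums of voter $i$ are $\mathbf 1_T(i)-\mathbf 1_T(j+1)$. They are nonnegative if $i\in T$ and nonpositive otherwise. So $V$ is shattered, and for $n=d+2$ we recover the result of [2] that this election is not $d$-Euclidean.

On the other hand, the voters who prefer $a$ to $b$ form the cyclic interval $\{b+1,\dots,a\}$. All such intervals can be cut off from a convex $n$-gon by lines. By Lemma 2.1 they are all controversial in one $2$-Euclidean election. Hence the cyclic election passes the pairwise hull test for every $n$, and Theorem 3.6 is strictly stronger than Theorem 1.1 in the plane.

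The number $d+2$ of candidates in Example 3.9 is the least possible. Suppose instead that only exchanges of the form $a-b$ were allowed. A complex whose faces have at most $\lfloor d/2\rfloor$ vertices lies in the boundary of a cyclic $d$-polytope, so a refutation needs a larger face. Each nonempty subset of that face needs its own ordered pair of candidates. This forces $m(m-1)\ge2^{\lfloor d/2\rfloor+1}-1$, and hence $m>2^{d/4}$.

## 4 Refuting the existence of an embedding with a linear system

Theorem 3.6 gives one condition for each of exponentially many sets $W$. We now combine all separated pairs into a single object.

### 4.1 Separation complex

The *separation complex* $\Sigma$ has vertices $+p$ and $-p$ for $p\in P$. Its faces are the separated pairs $(A,B)$, where $A$ carries the sign $+$ and $B$ the sign $-$. Exchanging signs makes $\Sigma$ a $\mathbb Z_2$-complex. We realize it as the set of $x\in\mathbb R^P$ with $\|x\|_1=1$ whose positive and negative supports form a separated pair. The separation complex of a subelection is a subcomplex of $\Sigma$, since exchanges can be extended by zeros.

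Fix a linear order on $P$. A pair $(A,B)$ is *alternating* if the elements of $A\cup B$, read in this order, alternate between the two sets. The system $\mathcal L_d$ over $\mathbb F_2$ has a variable $\xi_{A,B}=\xi_{B,A}$ for each separated pair with $|A|+|B|=d+1$. For each separated pair with $|A|+|B|=d+2$ it has the equation
$$\sum_{p\in A\cup B}\xi_{A\setminus\{p\},\,B\setminus\{p\}}=\begin{cases}1&\text{if $(A,B)$ is alternating,}\\0&\text{otherwise.}\end{cases}$$

**Lemma 4.1.** *The system $\mathcal L_d$ is solvable if and only if $h(\Sigma)\le d$.*

*Proof.* Order the vertices of each face of $\Sigma$ by the order on $P$. The involution respects these orders. So $\Sigma/\mathbb Z_2$ is a $\Delta$-complex whose $k$-cells are the unordered separated pairs with $k+1$ elements.

A closed walk in the quotient lifts to a closed walk exactly when it uses an even number of edges whose ends have opposite signs. Hence the indicator of these edges represents $w$. By the cup product formula, $w^{d+1}$ is represented by the indicator of the $(d+1)$-cells in which any two consecutive vertices have opposite signs. These are the alternating pairs. The system says that this cochain is the coboundary of $\xi$, so it is solvable exactly when $w^{d+1}=0$. ∎

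### 4.2 Properties of the separation complex

The first lemma shows that $\Sigma$ inherits the height obstruction of every controversity complex, with a gain of one dimension.

**Lemma 4.2.** *If $K(W)$ has a vertex, then $h(\Sigma)\ge h(K(W)^\Delta)+1$.*

*Proof.* Realize $K(W)^\Delta$ in $\mathbb R^W\subseteq\mathbb R^P$ in the same way as $\Sigma$. For $x\in K(W)^\Delta$ and $t\in[-1,1]$, put
$$\varphi(x,t)=(1-|t|)\,x+t\,\mathbf 1_W .$$
Since $W\notin K(W)$, the vector $x$ is not a multiple of $\mathbf 1_W$. Thus $\varphi(x,t)\ne0$.

Suppose that $t\le0$. The positive support $T$ of $\varphi(x,t)$ is contained in that of $x$, which is a face of $K(W)$. So $(T,W\setminus T)$ is separated, and the negative support of $\varphi(x,t)$ lies in $W\setminus T$. The case $t\ge0$ is symmetric. Moreover, $\varphi(-x,-t)=-\varphi(x,t)$, and $\varphi(x,\pm1)$ does not depend on $x$. Hence $\varphi/\|\varphi\|_1$ is an equivariant map from the suspension of $K(W)^\Delta$ to $\Sigma$. Apply (H1) and (H3). ∎

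A second source of obstructions comes from complexes whose vertices are exchanges.

**Lemma 4.3.** *Let $X$ be a $\mathbb Z_2$-complex whose vertices $x$ carry exchanges $y_x$ with $y_{-x}=-y_x$. Suppose that for every face of $X$ some observer supports all its exchanges. Then $h(\Sigma)\ge h(X)+1$.*

*Proof.* Label each vertex $x$ by the separated pair $(A_x,B_x)$ of all observers who support and oppose $y_x$, respectively. In the suspension of $X$, label the north pole by $(P,\emptyset)$ and the south pole by $(\emptyset,P)$. For a nonempty face $\tau$ of the suspension, let
$$\psi(\tau)=\Bigl(\bigcap_{x\in\tau}A_x,\ \bigcap_{x\in\tau}B_x\Bigr).$$
This pair is separated. If $\tau$ avoids the south pole, the first set is nonempty by assumption. Otherwise $-\tau$ avoids the south pole, so the second set is nonempty.

Thus $\psi$ sends nonempty faces to nonempty faces of $\Sigma$. It reverses inclusion and commutes with the involutions, so it defines an equivariant simplicial map of the barycentric subdivisions. Apply (H1) and (H3). ∎

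**Corollary 4.4.** *Let $L$ be a nonempty simplicial complex that is not a full simplex, and let its vertices $j$ carry exchanges $y_j$. Suppose that for every nonempty face $S$ some observer supports $y_j$ for $j\in S$ and opposes $y_j$ for $j\notin S$. Then $h(\Sigma)\ge h(L^\Delta)+1$.*

*Proof.* Give the vertex $\pm j$ of $L^\Delta$ the exchange $\pm y_j$, and apply Lemma 4.3. For a face $(S,T)$ with $S\ne\emptyset$, use the observer of $S$. For a face $(\emptyset,T)$, choose a vertex $j\notin T$ and use the observer of $\{j\}$. ∎

The next lemma handles elections with few candidates. The first half of its proof follows the hyperplane slices of Kamiya, Takemura and Terao [10].

**Lemma 4.5.** *If an election with $d+2$ candidates is not $d$-Euclidean, then $h(\Sigma)\ge d+1$.*

*Proof.* We claim that every exchange has a supporter. Suppose that $y$ has none. Support is a closed condition, so we may assume that $y$ has no zero entry. Let $C^+$ and $C^-$ be the sets of candidates with positive and negative entries. No candidate supports $y$, so $|C^+|\ge2$.

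Write $\mathbb R^d=\mathbb R^{|C^+|-1}\oplus\mathbb R^{|C^-|-1}$. Place $C^+$ at the vertices of a simplex in the first summand and $C^-$ at the vertices of a simplex in the second. Translate each simplex so that
$$\sum_{c\in C^+}y_c\gamma(c)=\sum_{c\in C^-}y_c\gamma(c)=0 .$$
Enlarge the first simplex until $\kappa=\sum_cy_c\|\gamma(c)\|^2$ is positive.

For $x\in\mathbb R^d$, let $u(x)=(-\|x-\gamma(c)\|^2)_{c\in C}$. Then $\langle y,u(x)\rangle=-\kappa$. Modulo constant vectors, the map $u$ is affine. It is also injective, because $\gamma(C)$ affinely spans $\mathbb R^d$. The space $\mathbb R^C/\mathbb R\mathbf 1$ has dimension $d+1$, so the image of $u$ is the entire hyperplane $\langle y,\cdot\rangle=-\kappa$ in this space.

No voter $v$ supports $y$. By (1) and rescaling, each cone $U_v$ meets this hyperplane. So every voter has a valid position and the election is $d$-Euclidean. This contradiction proves the claim.

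The exchanges of Euclidean norm one form a $d$-sphere. The hyperplanes $\sum_{c\in T}y_c=0$, for $\emptyset\neq T\subsetneq C$, cut it into a centrally symmetric regular cell complex. Let $X$ be its barycentric subdivision. Assign to each cell an exchange in its relative interior, choosing opposite exchanges for opposite cells.

A face of $X$ is a chain of cells. Take a supporter of the exchange of the largest cell in the chain. Support is defined by weak inequalities on the sums $\sum_{c\in T}y_c$. So this observer supports the whole closed cell, and in particular all exchanges of the chain. Lemma 4.3 and (H2) give $h(\Sigma)\ge d+1$. ∎

### 4.3 The algorithm

The algorithm builds $\mathcal L_d$ and rejects the election if the system has no solution.

**Theorem 4.6.** *Let $d\ge2$. The system $\mathcal L_d$ is solvable for every $d$-Euclidean election, and for fixed $d$ its solvability can be decided in polynomial time. For any election whose system $\mathcal L_d$ is solvable, the following hold.*

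1. *We have $h(K(W)^\Delta)\le d-1$ for every $W\subseteq P$ such that $K(W)$ has a vertex.*
2. *If $d=2$, every $G(W)$ is a disjoint union of paths or a single cycle. If $d=3$, every $G(W)$ is planar.*
3. *No $d+2$ observers are shattered. In particular, the Bogomolnaia–Laslier pattern in dimension $d$ does not occur.*
4. *Every subelection with at most $d+2$ candidates is $d$-Euclidean.*

*Proof.* Let $\gamma$ be a $d$-Euclidean embedding. Send $x\in\Sigma$ to $\sum_px_p(\gamma(p),1)\in\mathbb R^{d+1}$. By Lemma 3.2, some affine function $f$ has $\sum_px_pf(\gamma(p))>0$, so this vector is nonzero. Normalizing gives an equivariant map $\Sigma\to S^d$. Hence $h(\Sigma)\le d$, and $\mathcal L_d$ is solvable by Lemma 4.1.

To build the system we examine $O((2|P|)^{d+2})$ pairs. The conditions on an exchange that separates a given pair are homogeneous and linear, apart from $y\ne0$. We enforce the latter by trying $y_c=1$ for each $c\in C$. So each pair costs $m$ linear programs, and Gaussian elimination then solves the system.

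Now assume that $\mathcal L_d$ is solvable, that is, $h(\Sigma)\le d$. Statement 1 follows from Lemma 4.2.

For statement 2, a graph that violates the condition for $d=2$ contains $K_{1,3}$, or a cycle and a vertex outside it. The latter is a subdivision of $K_3$ plus an isolated vertex. Both of these four-vertex graphs are self-dual complexes, so (H2), (H4) and (H5) give $h(K(W)^\Delta)\ge2$. A nonplanar graph contains a subdivision of $K_{3,3}$ or of the self-dual complex $K_5$, by Kuratowski's theorem. This gives $h(K(W)^\Delta)\ge3$. Either case contradicts statement 1 for the respective $d$.

For statement 3, a shattered set of $d+2$ observers spans in $\Sigma$ the boundary of a cross-polytope, which is a $(d+1)$-sphere. This is impossible by (H1) and (H2). Example 3.8 covers the pattern.

For statement 4, a subelection with at most $d+1$ candidates is always $d$-Euclidean. To one with $d+2$ candidates, apply Lemma 4.5 and recall that its separation complex lies in $\Sigma$. ∎

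In particular, the test is exact for elections with at most $d+2$ candidates. In the plane it subsumes the pairwise hull test, the search for the $3$-$8$ pattern, and the four-candidate test of [8]. The next proposition shows that no finite list of forbidden subelections can close the gap between the pairwise hull test and $\mathcal L_2$.

**Proposition 4.7.** *For every $k\ge6$ there is an election for which $\mathcal L_2$ is unsolvable, although it passes the pairwise hull test and all its subelections with fewer than $k$ voters or fewer than $k$ candidates are $2$-Euclidean.*

*Proof.* Let the voters be $z$ and $u_i,v_i$ for $i\in\mathbb Z_k$. Take the block election of the sets $F_i=\{u_{i-1},v_i,u_i\}$ and $F_*=\{z\}$.

Let $L$ be the cycle on $\mathbb Z_k$ together with an isolated vertex $*$, and put $y_j=a_j-b_j$. The voters $v_i$, $u_i$ and $z$ are observers for the faces $\{i\}$, $\{i,i+1\}$ and $\{*\}$, as required by Corollary 4.4. We saw above that $h(L^\Delta)\ge2$. So $h(\Sigma)\ge3$, and $\mathcal L_2$ is unsolvable.

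A subelection with fewer than $k$ voters omits some $u_i$. A subelection with fewer than $k$ candidates omits the entire block of some $F_i$ with $i\in\mathbb Z_k$. Consider the order
$$u_i,\ v_{i+1},\ u_{i+1},\ \dots,\ v_{i-1},\ u_{i-1},\ v_i,\ z .$$
All our sets except $F_i$ are intervals in this order, and so is $F_i\setminus\{u_i\}$. Place the voters in this order at the vertices of a convex polygon. In both cases Lemma 2.1 shows that the subelection is $2$-Euclidean.

It remains to check the pairwise hull test. Sets $W\subseteq V$ with $|W|\le5$ pass by Theorem 1.1. If $|W|\ge6$, every set $W\setminus F_j$ has at least three elements. So every controversial set of size one or two in $(C,W)$ has the form $W\cap F_j$. A vertex of degree at least two would then lie in three of the sets $F_j$, but each voter lies in at most two. Hence the controversity graph has maximum degree at most one. ∎

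## 5 Limitation of the reduction rule

A set $S\subseteq C$ is a *tail block* if every voter ranks all of $C\setminus S$ above all of $S$. A set $S'$ *copies* $S$ if some bijection $S\to S'$ preserves the order of every voter. Reduction Rule 1+ of [7] deletes a tail block of size at most $3$ that has a copy outside it. This does not change whether the election is $2$-Euclidean. Its authors note that the rule extends to size $d+1$ in dimension $d$, and they conjecture that $3$ is the limit in the plane. We confirm this in every dimension.

**Theorem 5.1.** *For all $d\ge2$ and $s\ge d+2$ there is an election with $2s$ candidates and $2^{d+1}-2$ voters that has a tail block $S$ of size $s$ with the following properties. The set $C\setminus S$ copies $S$ and induces a $d$-Euclidean subelection, but the whole election is not $d$-Euclidean.*

*Proof.* Place a candidate $o$ at the origin. Place candidates $a_0,\dots,a_d$ at unit vectors $e_0,\dots,e_d\in\mathbb R^d$ with $\langle e_i,e_j\rangle=-1/d$ for $i\ne j$. Add $s-d-2$ further candidates at arbitrary distinct points, and let $S$ be the set of all these candidates.

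For $\emptyset\ne I\subsetneq\{0,\dots,d\}$, place a voter $v_I$ at $x_I=d\sum_{i\in I}e_i$. Then $\langle x_I,e_j\rangle=d+1-|I|\ge1$ for $j\in I$, and $\langle x_I,e_j\rangle<0$ for $j\notin I$. A point $x$ is closer to $e_j$ than to the origin exactly when $\langle x,e_j\rangle>1/2$. So $v_I$ prefers $a_j$ to $o$ exactly when $j\in I$. A small perturbation removes all ties and yields a $d$-Euclidean election on $S$.

Now add a disjoint copy $S'$ of $S$. Each voter ranks $S'$ in the same way as $S$, and ranks all of $S'$ above $S$. Then $S$ is a tail block, and $S'$ induces a $d$-Euclidean subelection.

Fix $z\in S'$. Let $L$ consist of the proper subsets of $\{0,\dots,d\}$ and an isolated vertex $*$. Put $y_j=a_j-o$ and $y_*=o-z$. Voter $v_I$ supports $y_j$ for $j\in I$ and opposes all the other exchanges, including $y_*$. Candidate $o$ supports $y_*$ and opposes $y_0,\dots,y_d$. So Corollary 4.4 applies.

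The complex $L$ is self-dual on $d+2$ vertices, so $h(L^\Delta)=d$ and $h(\Sigma)\ge d+1$. By Lemma 4.1 and Theorem 4.6, the election is not $d$-Euclidean. ∎

For $d=2$ and $S=\{a,b,c,o\}$, one such election has the six votes $\pi'\pi$ with
$$\pi\in\{aobc,\ boca,\ coab,\ aboc,\ bcoa,\ caob\},$$
where $\pi'$ is the copy of $\pi$ on $S'$.

## 6 Conclusion

We determined the controversity complexes of $d$-Euclidean elections for every $d\ge2$. We also combined three known planar tests into one strictly stronger polynomial-time test. This test is one-sided, and by [16] it cannot be exact on all elections unless $\mathsf P=\exists\mathbb R$.

Three questions remain. First, is $\mathcal L_2$ exact for five candidates? Second, how does it compare with the integer program of [7]? We have not shown that either one subsumes the other. Third, we have run no experiments, so it is open how many of the $60$ PrefLib instances left unresolved in [7] are refuted by $\mathcal L_2$.
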